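\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathbf{S}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\V}{\mathbb{V}_{\kk}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\net}{net}
\DeclareMathOperator{\cert}{cert}

\title{Lipschitz Layers with Matrix-Valued Neurons:\\ A Size-Preserving Converse and an Exponential Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

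\begin{abstract}
Araujo et al.\ (2023) showed that the matrix inequality $W^\top W\preceq T$ generates many of the known 1-Lipschitz layers. Networks of these layers were recently proved to approximate every 1-Lipschitz map, with size bounds that are exponential in the input dimension. We strengthen the theorem of Araujo et al.\ by allowing matrix-valued neurons and by proving a converse that preserves size. If the Lipschitz inequality of a map on a set of unit diameter has a semidefinite certificate of size $\kappa$, then $\lceil\kappa/\eps^2\rceil$ residual layers of size $\kappa$ approximate the map within $\eps$, with no loss in the Lipschitz constant. Certificate size thus determines network size, up to polynomial losses, for each individual map. In particular, every two-point sum-of-squares proof of bounded degree yields a 1-Lipschitz network of polynomial size. Matrix-valued neurons are necessary for this. One of our layers acts on symmetric matrices of order $\lceil\eps^{-2}\rceil$ and cannot be approximated within $\eps$ with fewer than $e^{\Omega(1/\eps)}$ scalar neurons. This lower bound holds at every depth, for the original layers and for every network certified by LipSDP.
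\end{abstract}

\section{Introduction}

A bound on the Lipschitz constant of a classifier turns its margin into a robustness guarantee. There are two ways to obtain such a bound. One can take a given model and search for a proof, usually by semidefinite programming (SDP). One can also build the model from layers that are 1-Lipschitz by design. The first approach can use increasingly strong proofs, whereas the second scales to large models.

The main theorem of \citet{araujo} connects the two. It states that if $T$ is a nonsingular diagonal matrix with $W^\top W\preceq T$, then
\begin{equation}\label{eq:layers}
g(x)=WT^{-\frac12}x+b\qquad\text{and}\qquad h(x)=x-2WT^{-1}\sigma(W^\top x+b)
\end{equation}
are 1-Lipschitz when $\sigma$ is ReLU, $\tanh$ or sigmoid. This gives the SDP-based Lipschitz layers (SLL) and several earlier constructions. Compositions of these layers are dense in the 1-Lipschitz maps \citep{goujon,murari26}. Density, however, does not say whether a map with a short proof of its Lipschitz bound has a small network. We therefore ask:
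\begin{center}
\textbf{\textit{Can every short semidefinite certificate be turned into a small 1-Lipschitz network?}}
\end{center}
For certificates in the sense of Definition~\ref{def:cert}, the answer is no with the original layers. It becomes yes once a neuron may hold a symmetric matrix. We prove the following.
\begin{itemize}
\item The condition $W^\top W\preceq T$ extends to matrix-valued neurons and still has analytical solutions (Theorem~\ref{thm:forward}). This step is elementary.
\item The extended theorem has a converse, which is our main result (Theorem~\ref{thm:converse}). A certificate can be converted into an equilibrium layer with one neuron per block of the certificate, and into a feedforward network with polynomial overhead. The overhead does not depend on the magnitude of the certificate's coefficients.
\item For each map and each bound on the order of the neurons, the least network size and the least certificate size are polynomially related (Theorem~\ref{thm:size}). The case of order one describes what the original layers can approximate efficiently.
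\item The extension is exponentially more efficient than the original layers, and than every architecture with scalar neurons certified by LipSDP (Theorem~\ref{thm:lower}).
\end{itemize}
Our approach follows the theorem of \citet{yannakakis}, which reads the size of a linear program from a factorization of a slack matrix. Here the object to be factorized is the slack in the Lipschitz inequality.

\section{Related Work}

Spectral normalization \citep{miyato}, convex potential layers \citep{meunier} and almost-orthogonal layers \citep{prach} are all instances of \eqref{eq:layers}. The underlying certificate is LipSDP \citep{fazlyab}, which uses one quadratic constraint per neuron. \citet{wang} parameterized all feedforward networks that satisfy it, \citet{revay} treated equilibrium networks, and \citet{pauli} derived constraints for GroupSort and Householder activations. Polynomial optimization gives further bounds for a given network \citep{latorre,chen}, but it does not provide layers that are 1-Lipschitz by design.

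Approximation theory for these models began with scalar outputs \citep{anil,murari25}. \citet{goujon} then proved that ReLU networks with weights of spectral norm at most one are dense in the vector-valued 1-Lipschitz maps. The closest work to ours is \citet{murari26}. It covers residual networks and obtains width and depth $O(\eps^{-(m+2)})$ in input dimension $m$. Its networks average the iterates of a nonexpansive map that has one auxiliary coordinate per sample point. We borrow that averaging argument (their Propositions 3.2 and 3.3). The new steps are to construct the nonexpansive map from an arbitrary certificate, and to bound its state in terms of the size of the certificate. The resulting bounds depend on the target and involve no covering number.

Factorizations over matrix cones were developed by \citet{gouveia} and \citet{fiorini}, and \citet{briet} showed that they can be rescaled to have bounded factors. Our lower bound adapts the hypercontractivity argument that \citet{fawzi} used for polyhedral approximations of the semidefinite cone, and that \citet{song} extended to products of small cones. We use test matrices of growing rank, and we also handle arbitrary slope-restricted activations.

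Finally, rectifying the eigenvalues of a matrix is an existing activation \citep{huang}, and it fits the proximal view of activations in \citet{combettes}. We do not claim this activation, or its nonexpansiveness, as new.

\section{Background}

\paragraph{Notation.} The space $\SC^k$ of symmetric $k\times k$ matrices carries the trace inner product. We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and $\norm{\cdot}_2$ for the spectral norm. If a quantity $f$ depends on the input, then $f$ and $f'$ are its values at $x$ and $x'$, and $\Delta f=f-f'$.

\paragraph{Matrix-valued neurons.} A \emph{shape} is a list $\kk=(k_1,\dots,k_r)$ of positive integers, and its \emph{size} is $\kappa=\sum_jk_j$. We regard $\V=\SC^{k_1}\times\dots\times\SC^{k_r}$ as a space of block diagonal matrices of order $\kappa$. Its $j$-th block is a \emph{neuron of order $k_j$}. A function $\sigma:\R\to\R$ acts on a symmetric matrix through its eigenvalues. In particular,
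\[
Z_+=\mathrm{ReLU}(Z),\qquad Z_-=\mathrm{ReLU}(-Z),\qquad Z=Z_+-Z_-,\qquad |Z|=Z_++Z_-.
\]
A \emph{multiplier} is an operator $T$ on $\V$ that multiplies the $j$-th block by a scalar $t_j>0$. When all orders equal one, $\V=\R^r$, the activation acts entrywise, and $T$ is a positive diagonal matrix.

\paragraph{Slope restriction.} We call $\sigma$ \emph{slope-restricted} if it is nondecreasing and 1-Lipschitz. Put
\[
q_\sigma(Z,Z')=\ip{\sigma(Z)-\sigma(Z')}{Z-Z'-\sigma(Z)+\sigma(Z')}.
\]
Since $\ip{Z_+}{Z_-}=0$, we have
\begin{equation}\label{eq:relu}
q_{\mathrm{ReLU}}(Z,Z')=\ip{Z_+}{Z'_-}+\ip{Z'_+}{Z_-}.
\end{equation}

\paragraph{Certificates.} Let $X\subset\R^m$ be nonempty. The \emph{slack} of $F:X\to\R^p$ is $S_F(x,x')=\norm{\Delta x}^2-\norm{\Delta F}^2$. The map is 1-Lipschitz exactly when its slack is nonnegative.

\begin{definition}\label{def:cert}
A \emph{certificate} for $F$ of shape $\kk$ and tolerance $\eta\ge0$ consists of maps $A,B:X\to\V$ with positive semidefinite values, and a map $C$ from $X$ to a Euclidean space, such that
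\begin{equation}\label{eq:cert}
S_F(x,x')+2\eta^2=\norm{\Delta C}^2+4\ip{A(x)}{B(x')}+4\ip{A(x')}{B(x)}\qquad\text{for all }x,x'\in X.
\end{equation}
It is \emph{exact} if $\eta=0$. Its size is the size of $\kk$.
\end{definition}

The maps $A,B,C$ need not be continuous or easy to compute, and the dimension of $C$ is not counted. Any factorization $S_F+2\eta^2=8\ip{A(x)}{B(x')}$ gives a certificate after symmetrization. Hence the least size is at most the positive semidefinite rank of $S_F+2\eta^2$. With blocks of order one it is at most the nonnegative rank.

\section{An Algebraic Characterization of 1-Lipschitz Networks}

We first extend the algebraic condition and state its converse. We then draw the consequences for network size.

\subsection{The Extended Condition and Its Converse}

\begin{theorem}\label{thm:forward}
Let $W:\V\to\R^m$ be linear, and let $T$ be a multiplier with $W^\top W\preceq T$.
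\begin{enumerate}
\item The affine layer $g(x)=WT^{-\frac12}x+b$ is 1-Lipschitz.
\item The residual layer $h(x)=x-2WT^{-1}\sigma(W^\top x+b)$ is 1-Lipschitz for every slope-restricted $\sigma$.
\end{enumerate}
\end{theorem}

The proofs of all our results are in the appendix. The shape $(1,\dots,1)$ gives Theorem~1 of \citet{araujo}. Their Gershgorin formula also carries over. If $W_1,\dots,W_r$ are the column blocks of $W$, assumed nonzero, then any positive numbers $c_i$ give the feasible multiplier
\[
t_i=\sum_j\norm{W_i^\top W_j}_2\,\frac{c_j}{c_i}.
\]
Indeed, $\norm{Wz}^2\le\sum_{i,j}\norm{W_i^\top W_j}_2\norm{z_i}\norm{z_j}\le\sum_it_i\norm{z_i}^2$. So no SDP has to be solved during training.

An \emph{SLL network} is a composition of layers from Theorem~\ref{thm:forward} with $\sigma=\mathrm{ReLU}$. Its size is the sum of the orders of the neurons in its residual layers. Every 1-Lipschitz affine map is an admissible layer, with $T=I$. Our main result shows that these networks and the certificates of Definition~\ref{def:cert} can be converted into each other.

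\begin{theorem}\label{thm:converse}
Let $X\subset\R^m$ have diameter at most $D$, where $D>0$. Let $F:X\to\R^p$, and let $\kk$ be a shape of size $\kappa$.
\begin{enumerate}
\item If an SLL network computes $F$, then $F$ has an exact certificate whose shape lists the orders of the neurons of that network.
\item The map $F$ has an exact certificate of shape $\kk$ if and only if there is a 1-Lipschitz affine map $U:\R^m\times\V\to\R^p\times\V$ such that the equilibrium equation
\begin{equation}\label{eq:equil}
(F(x),z)=U(x,|z|)
\end{equation}
has a solution $z$ for each $x\in X$.
\item Suppose that $F$ has a certificate of shape $\kk$ and tolerance $\eta$. For every $L\ge1$ there is an SLL network $G$ of width $m+p+\dim\V$, with $L$ residual layers of shape $\kk$, such that
\begin{equation}\label{eq:rate}
\sup_{x\in X}\norm{G(x)-F(x)}^2\le\eta^2+\frac{\kappa\,(D^2+2\eta^2)}{2L}.
\end{equation}
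\end{enumerate}
\end{theorem}

The idea is to use the factors of the certificate as neuron values. If the certificate is exact, then setting $x=x'$ in \eqref{eq:cert} forces $\ip{A(x)}{B(x)}=0$. So $A$ and $B$ are the positive and negative parts of $Z=A-B$. Identity \eqref{eq:cert} then says that $(x,|Z|)\mapsto(F,Z,C)$ preserves distances, and such a map must be affine. This is a nonlinear instance of the ``lurking isometry'' argument of realization theory \citep{agler}. Notice also that $G$ is 1-Lipschitz on all of $\R^m$, although the certificate need only hold on $X$.

\subsection{Network Size and Sum-of-Squares Proofs}

Fix $k\in\{1,2,\dots,\infty\}$. Let $\net_k(F,\eps)$ be the least size of an SLL network that has neurons of order at most $k$ and approximates $F$ uniformly within $\eps$. Let $\cert_k(F,\eta)$ be the least size of a certificate with blocks of order at most $k$ and tolerance at most $\eta$.

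\begin{theorem}\label{thm:size}
Let $X$ have diameter at most one, let $F:X\to\R^p$, and let $0<\eps\le1$. Then
\[
\cert_k\bigl(F,3\sqrt{p\eps}\bigr)-4p-1\;\le\;\net_k(F,\eps)\;\le\;\frac{2}{\eps^2}\,\cert_k(F,\eps/2)^2.
\]
\end{theorem}

Thus a family of maps has SLL networks of size $\mathrm{poly}(m,p,1/\eps)$ for all $\eps$ if and only if it has certificates of size $\mathrm{poly}(m,p,1/\eta)$ for all $\eta$. Sums of squares are a general source of certificates.

\begin{corollary}\label{cor:sos}
Let $X$, $D$ and $F$ be as in Theorem~\ref{thm:converse}. Let $\xi:X\to\R^N$ be any map, and let $f_0=1,f_1,\dots,f_J$ be nonnegative functions on $X$. Suppose that
\[
S_F(x,x')=\sum_{i,j=0}^Jf_i(x)f_j(x')\,P_{ij}\bigl(\xi(x),\xi(x')\bigr)\qquad\text{on }X\times X,
\]
where each $P_{ij}$ is a sum of squares of polynomials of degree at most $d$. Put $k=\binom{N+d}{d}$. Then $F$ is approximated within $\eps$ by an SLL network with $\lceil(J+1)kD^2/(2\eps^2)\rceil$ residual layers, each having $J+1$ neurons of order $k$.
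\end{corollary}

Three examples show the range of these results.
\begin{itemize}
\item \emph{Verified networks.} Let $\xi$ list the input and the hidden values of an arbitrary model. The $f_i$ may encode the input domain, the signs of ReLU outputs, or bounds that depend on the biases. The equations defining the model may be used freely, since they hold on $X\times X$. Every sum-of-squares proof of fixed degree on two copies of the model then yields an SLL network of polynomial size.
\item \emph{Matrix products.} Let $F(P,Q)=PQ/\sqrt2$ on $n\times n$ matrices with $\norm{P}_2,\norm{Q}_2\le1$. From $\Delta(PQ)=P\Delta Q+\Delta P\,Q'$ we get
\[
S_F=\tfrac12\norm{P\Delta Q-\Delta P\,Q'}^2+\norm{(I-P^\top P)^{\frac12}\Delta Q}^2+\norm{\Delta P\,(I-Q'Q'^\top)^{\frac12}}^2.
\]
Corollary~\ref{cor:sos} applies with $d=2$ if the two square roots are included in $\xi$. It gives size $\mathrm{poly}(n)/\eps^2$, whereas the general bound of \citet{murari26} has exponent $2n^2+2$ in $1/\eps$.
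\item \emph{Finite data.} A 1-Lipschitz map on a finite set has the scalar certificate $A(x)=e_x$, $B(x)=S_F(\cdot,x)/8$, $C=0$, where $e_x$ is a coordinate vector. Applied to a fine net, this trivial certificate recovers the known density of residual networks.
\end{itemize}

\begin{remark}
Our certificates concern pairs of inputs. The relaxations of \citet{latorre} and \citet{chen} bound a derivative at a single input. We do not claim that those proofs can be converted at polynomial cost.
\end{remark}

\section{Beyond LipSDP: The Power of Matrix-Valued Neurons}

We now show that the original layers cannot simulate the new ones efficiently. The comparison class will be larger than compositions of \eqref{eq:layers}. Consider any network $G$ whose neurons compute $w_j=\sigma_j(z_j)$ for $j=1,\dots,r$, with each $\sigma_j$ slope-restricted. We call it \emph{$\gamma$-certified} if there are scalars $\lambda_j\ge0$ and a map $C$ into a Euclidean space such that, for all pairs of inputs,
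\begin{equation}\label{eq:lipsdp}
\gamma^2\norm{\Delta x}^2-\norm{\Delta G}^2=\norm{\Delta C}^2+\sum_{j=1}^r\lambda_j\,q_{\sigma_j}(z_j,z_j').
\end{equation}
LipSDP, with its diagonal multipliers, requires the left side minus the last sum to be a positive semidefinite quadratic form in $(\Delta x,\Delta w)$. It therefore implies \eqref{eq:lipsdp}, with $C$ linear in $(x,w)$. The property persists when $\gamma$ is increased, and for $\gamma=1$ it is preserved by composition. In particular, it covers Theorems~1 and~4 of \citet{araujo}, the networks of \citet{wang} and \citet{revay}, and spectrally normalized MaxMin networks, since MaxMin is itself a residual layer \eqref{eq:layers}.

The target is the simplest layer of Theorem~\ref{thm:forward}. With one ReLU neuron of order $n$, and $W=-I$, $T=I$, $b=0$, it is $h(Z)=Z+2Z_-=|Z|$.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $0<\eps\le1/(1000k)$ and $n\ge1/(k\eps^2)$. Let $G:\SC^n\to\SC^n$ be a $(1+\eps)$-certified network with $r$ neurons. Assume that each neuron is either a scalar neuron with any slope-restricted activation, or a ReLU neuron of order at most $k$. If $\norm{G(Z)-|Z|}\le\eps$ whenever $\norm{Z}\le1$, then
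\[
r\ge\eps^2\exp\Bigl(\frac1{1000\,k\eps}\Bigr).
\]
\end{theorem}

There is no restriction on the depth, the connections or the magnitude of the weights. For $k=1$ and $\eps=n^{-1/2}$, a single neuron of order $n$ takes the place of $e^{\Omega(\sqrt n)}$ scalar neurons. The bound for $k=1$ remains superpolynomial in $n$ whenever $n^{-1/2}\le\eps=o(1/\log n)$. Taking $\eps=(nk)^{-1/2}$ shows that polynomially many ReLU neurons of order $k=o(n/\log^2n)$ do not suffice either.

The slack of $|Z|$ equals $4\norm{Z_+^{1/2}(Z'_-)^{1/2}}^2+4\norm{(Z'_+)^{1/2}Z_-^{1/2}}^2$. This has the form required in Corollary~\ref{cor:sos}, with $d=2$ and $J=0$. Consequently, no version of that corollary with polynomial size holds for scalar neurons, or for ReLU neurons of any fixed order.

\section{Conclusion}

With matrix-valued neurons, the condition $W^\top W\preceq T$ captures every two-point semidefinite certificate of the Lipschitz property at polynomial cost. With scalar neurons it captures the certificates with blocks of order one, and the difference can be exponential. These results concern representation. We report no experiments, and a neuron of order $k$ requires an eigendecomposition of that order. We do not know whether the separation remains superpolynomial at a fixed accuracy, or whether the rate in \eqref{eq:rate} is optimal.

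\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:forward}}

Let $(\mu_i,v_i)$ and $(\mu_j',v_j')$ be orthonormal eigensystems of $Z$ and $Z'$. For every function $f$,
\[
v_i^\top\bigl(f(Z)-f(Z')\bigr)v_j'=\bigl(f(\mu_i)-f(\mu_j')\bigr)\,v_i^\top v_j'.
\]
Computing the trace inner product in these two bases gives
\[
q_\sigma(Z,Z')=\sum_{i,j}(v_i^\top v_j')^2\,q_\sigma(\mu_i,\mu_j')\ge0,
\]
because $\sigma$ and $\mathrm{id}-\sigma$ are both nondecreasing. Put $\Gamma=(T-W^\top W)^{1/2}$, and for the residual layer put $z=W^\top x+b$ and $w=\sigma(z)$. Expanding the squares yields
\begin{align}
\norm{\Delta x}^2-\norm{\Delta g}^2&=\norm{\Gamma T^{-\frac12}\Delta x}^2,\label{eq:slackg}\\
\norm{\Delta x}^2-\norm{\Delta h}^2&=4\ip{T^{-1}\Delta w}{\Delta z}-4\norm{WT^{-1}\Delta w}^2\notag\\
&=4\norm{\Gamma T^{-1}\Delta w}^2+4\sum_jt_j^{-1}q_\sigma(z_j,z_j').\label{eq:slackh}
\end{align}
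Both right sides are nonnegative. \qed

\subsection{A Rescaling Lemma and Proof of Theorem \ref{thm:converse}}

The following lemma is a trace version of the rescaling theorem of \citet{briet}. We prove it by the maximal determinant argument of \citet{kiefer}.

\begin{lemma}\label{lem:rescale}
Let $A,B:X\to\V$ have positive semidefinite values, and suppose that $\ip{A(x)}{B(x')}\le\mu$ for all $x,x'$, where $\mu>0$. Then $A$ and $B$ can be replaced by positive semidefinite maps into $\V$ that have the same inner products $\ip{A(x)}{B(x')}$ and satisfy $\tr A(x),\tr B(x)\le\sqrt{\kappa\mu}$ for all $x$.
\end{lemma}

\begin{proof}
We may assume $\kappa\ge1$. Suppose first that $X$ is finite. Choose $\tau>0$ with $\tau\tr B(x)\le\mu$ for all $x$. Let $P$ maximize the determinant on the convex hull of $\tau I$ and the matrices $A(x)$. Then $P$ is block diagonal and positive definite, and $\tr(PB(x))\le\mu$. The derivative of $\log\det$ at $P$ in the direction $A(x)-P$ is nonpositive, so $\tr(P^{-1}A(x))\le\kappa$. The maps
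\[
\sqrt{\mu/\kappa}\;P^{-\frac12}AP^{-\frac12}\qquad\text{and}\qquad\sqrt{\kappa/\mu}\;P^{\frac12}BP^{\frac12}
\]
have the required properties.

For general $X$, consider all pairs of maps from $X$ to $\{Z\in\V:Z\succeq0,\ \tr Z\le\sqrt{\kappa\mu}\}$. They form a compact space in the product topology. Prescribing one inner product is a closed condition, and any finitely many of these conditions can be met by the finite case. Hence all of them can be met at once.
\end{proof}

\paragraph{Statement 1.} The slack of a composition is the sum of the slacks of its layers, evaluated at their own inputs. Sum \eqref{eq:slackg} and \eqref{eq:slackh} over the layers and collect the squared norms into $\norm{\Delta C}^2$. By \eqref{eq:relu}, the remaining terms have the form \eqref{eq:cert}, with blocks $A_j=(z_j)_+/t_j$ and $B_j=(z_j)_-$.

\paragraph{The affine map of a certificate.} Take a certificate of tolerance $\eta$. All terms on the right of \eqref{eq:cert} are nonnegative, so Lemma~\ref{lem:rescale} applies with $\mu=(D^2+2\eta^2)/4$. After rescaling, put $Z=A-B$ and $Y=A+B$. The Frobenius norm of a positive semidefinite matrix is at most its trace, and $\ip{A}{B}\ge0$. Therefore
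\begin{equation}\label{eq:state}
\norm{Z(x)}^2\le2\kappa\mu=\tfrac12\kappa(D^2+2\eta^2).
\end{equation}
Setting $x=x'$ in \eqref{eq:cert} gives $4\ip{A(x)}{B(x)}=\eta^2$. It follows that
\begin{equation}\label{eq:ZY}
\norm{\Delta Z}^2-\norm{\Delta Y}^2=-4\ip{\Delta A}{\Delta B}=4\ip{A}{B'}+4\ip{A'}{B}-2\eta^2,
\end{equation}
and \eqref{eq:cert} becomes
\[
\norm{\Delta x}^2+\norm{\Delta Y}^2=\norm{\Delta F}^2+\norm{\Delta Z}^2+\norm{\Delta C}^2.
\]
Thus $\alpha(x)=(x,Y(x))$ and $\beta(x)=(F(x),Z(x),C(x))$ have the same pairwise distances. Fix $x_0\in X$. By polarization, the families $\alpha(x)-\alpha(x_0)$ and $\beta(x)-\beta(x_0)$ have the same inner products. So a linear isometry defined on the span of the first family maps it to the second. Extend this isometry by zero on the orthogonal complement, restore the base points, and discard the component $C$. We obtain a 1-Lipschitz affine map $U$ with
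\begin{equation}\label{eq:U}
U(x,Y(x))=(F(x),Z(x))\qquad\text{for all }x\in X.
\end{equation}

\paragraph{Statement 2.} If $\eta=0$, the positive semidefinite matrices $A(x)$ and $B(x)$ have zero inner product, and hence orthogonal ranges. Then $Y=|Z|$, and \eqref{eq:U} is \eqref{eq:equil}.

Conversely, choose a solution $z(x)$ of \eqref{eq:equil} for each $x$. Let $U_0$ be the linear part of $U$, and put $C=(I-U_0^\top U_0)^{1/2}(x,|z|)$. Then $S_F=\norm{\Delta C}^2+\norm{\Delta z}^2-\norm{\Delta|z|}^2$. The computation in \eqref{eq:ZY} shows that this is an exact certificate with $A=z_+$ and $B=z_-$.

\paragraph{Statement 3.} Fix $x\in X$ and omit it from the notation. For every $z\in\V$,
\begin{equation}\label{eq:almost}
\norm{|z|-Y}^2-\norm{z-Z}^2=4\ip AB-4\ip{z_-}{A}-4\ip{z_+}{B}\le\eta^2.
\end{equation}
Define $z_0=0$ and $(y_\ell,z_\ell)=U(x,|z_{\ell-1}|)$ for $1\le\ell\le L$. Since $U$ is 1-Lipschitz, \eqref{eq:U} and \eqref{eq:almost} give
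\[
\norm{y_\ell-F}^2+\norm{z_\ell-Z}^2\le\norm{|z_{\ell-1}|-Y}^2\le\norm{z_{\ell-1}-Z}^2+\eta^2.
\]
Summing over $\ell$ and using convexity, we find that $G(x)=\frac1L\sum_\ell y_\ell$ satisfies $\norm{G-F}^2\le\eta^2+\norm{Z}^2/L$. Together with \eqref{eq:state}, this proves \eqref{eq:rate}.

It remains to realize $G$ as an SLL network on $\R^m\times\R^p\times\V$. The first layer sends $x$ to $(x,0,0)$. After stage $\ell\ge1$ the state will be
\begin{equation}\label{eq:stage}
\Bigl(\sqrt{1-\ell/L}\;x,\quad\frac1{\sqrt{\ell L}}\sum_{i\le\ell}y_i,\quad\frac{z_\ell}{\sqrt L}\Bigr).
\end{equation}
Stage $\ell$ begins with $(u,v,z)\mapsto(u,v,|z|)$. This is the residual layer of shape $\kk$ with $Wz=(0,0,-z)$, $T=I$ and $b=0$. Three 1-Lipschitz affine operations follow, each leaving the other components unchanged. Together they form one affine layer.
\begin{enumerate}
\item Split $u$ into $(\sqrt{1-\theta}\,u,\sqrt\theta\,u)$, where $\theta=1/(L-\ell+1)$. The two parts equal $\sqrt{1-\ell/L}\,x$ and $x/\sqrt L$.
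\item Apply $\zeta\mapsto U(\sqrt L\,\zeta)/\sqrt L$ to the pair $(x,|z_{\ell-1}|)/\sqrt L$. The result is $(y_\ell,z_\ell)/\sqrt L$.
\item Merge $v$ and $y=y_\ell/\sqrt L$ into $\sqrt{1-1/\ell}\;v+y/\sqrt\ell$.
\end{enumerate}
This produces \eqref{eq:stage} by induction. At $\ell=L$ the middle component is $G(x)$, and we project onto it. \qed

\subsection{Proof of Theorem \ref{thm:size}}

For the upper bound, let $\kappa=\cert_k(F,\eps/2)$, which we may assume finite. Apply \eqref{eq:rate} with $D=1$ and $L=\max\{1,\lceil\kappa/\eps^2\rceil\}$. The squared error is at most $\eps^2/4+3\kappa/(4L)\le\eps^2$, and the size is $\kappa L\le2\kappa^2/\eps^2$.

For the lower bound, let $G$ be an SLL network such that $e=G-F$ has norm at most $\eps$ on $X$. Fix $x_0\in X$ and define
\[
w(x)=\Bigl(\sqrt\eps\,\bigl(G(x)-G(x_0)\bigr),\ \sqrt{1+1/\eps}\;e(x)\Bigr)\in\R^{2p}.
\]
Since $G$ is 1-Lipschitz, $\norm{w}\le R$ with $R=\sqrt{3\eps}$. Direct expansion gives the two identities
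\begin{align*}
S_F&=S_G+\norm{\sqrt\eps\,\Delta G+\Delta e/\sqrt\eps}^2-\norm{\Delta w}^2,\\
(4p+2)R^2-\norm{\Delta w}^2&=(R^2-\norm{w}^2)+(R^2-\norm{w'}^2)+\sum_{i=1}^{2p}\sum_{\pm}(R\pm w_i)(R\pm w_i').
\end{align*}
In the second identity, the first two terms on the right form one block of order one, with $A=R^2-\norm w^2$ and $B=1/4$. Each of the other $4p$ terms is a block of order one with $A=R\pm w_i$ and $B=A/8$. Append these blocks to the exact certificate for $G$ from Theorem~\ref{thm:converse}, and append $\sqrt\eps\,G+e/\sqrt\eps$ to its map $C$. This gives a certificate for $F$ with $\eta^2=(2p+1)R^2\le9p\eps$. \qed

\subsection{Proof of Corollary \ref{cor:sos}}

Let $v(x)\in\R^k$ list the monomials of degree at most $d$ in $\xi(x)$. There are matrices $H_{ijl}$ such that
\[
P_{ij}\bigl(\xi(x),\xi(x')\bigr)=\sum_l\bigl(v(x)^\top H_{ijl}\,v(x')\bigr)^2.
\]
For $0\le i\le J$, define the positive semidefinite blocks
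\[
A_i=f_i\,vv^\top,\qquad B_i=\tfrac18\sum_{j,l}f_j\,H_{ijl}\,vv^\top H_{ijl}^\top.
\]
Then $S_F(x,x')=8\ip{A(x)}{B(x')}$. Since $S_F$ is symmetric, this gives an exact certificate of size $(J+1)k$. Now apply \eqref{eq:rate}. \qed

\subsection{Hypercontractivity and Proof of Theorem \ref{thm:lower}}

We use the following form of hypercontractivity \citep[Theorem 9.21]{odonnell}. A polynomial $Q$ of degree at most two in independent uniform signs satisfies $\norm{Q}_{L^j}\le(j-1)\norm{Q}_{L^2}$ for all $j\ge2$.

Fix an integer $s\ge2$. Let $u=(u_1,\dots,u_s)$ consist of independent uniform vectors in $\{\pm1\}^n$, and let $v$ be an independent copy of $u$. The functions
\[
\chi_{\alpha\beta}(u)=\frac1{\sqrt s}\sum_{i=1}^su_{i\alpha}u_{i\beta},\qquad1\le\alpha<\beta\le n,
\]
are orthonormal and have mean zero. For a scalar or vector function $f$ of $u$, write $\hat f=(\E[f\chi_{\alpha\beta}])_{\alpha<\beta}$. Bessel's inequality gives $\norm{\hat f}^2\le\Var f$, where $\Var f=\E\norm{f-\E f}^2$. Define the linear functional
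\[
\Lambda(\phi)=\sum_{\alpha<\beta}\E\bigl[\phi(u,v)\,\chi_{\alpha\beta}(u)\,\chi_{\alpha\beta}(v)\bigr].
\]
It vanishes on functions of $u$ alone or of $v$ alone, and $\Lambda(\ip{f(u)}{g(v)})=\ip{\hat f}{\hat g}$.

\begin{lemma}\label{lem:atom}
Let $\phi(u,v)=\ip{A(u)}{B(v)}$, where $A$ and $B$ are positive semidefinite of order at most $k$. If $\phi\le K$ everywhere and $\phi$ is not identically zero, then
\[
\Lambda(\phi)\le25s\,(k\,\E\phi)^{1-2/s}\,(k^2K)^{2/s}.
\]
\end{lemma}

\begin{proof}
We first bound $\hat f$ for scalar $f$. Let $Q=\sum\theta_{\alpha\beta}\chi_{\alpha\beta}$ with $\norm\theta=1$. Then $\sqrt s\,Q=\sum_{i=1}^sQ_i$, where the $Q_i$ are independent polynomials of degree two with mean zero and variance one. Hypercontractivity and $j^j/j!\le e^j$ give
\[
\E e^{\pm Q_i/6}\le1+\sum_{j\ge2}(e/6)^j\le3/2.
\]
Hence $y=\sqrt s\,Q/6$ satisfies $\E e^{|y|}\le2(3/2)^s$. Since $|y|^s\le(s/e)^se^{|y|}$, we get $\norm{Q}_{L^s}\le(9\sqrt2/e)\sqrt s\le5\sqrt s$. Apply H\"older's inequality to $\E[fQ]$ and take the supremum over $\theta$. This yields
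\begin{equation}\label{eq:level}
\norm{\hat f}\le5\sqrt s\,\norm{f}_{L^{s/(s-1)}}\le5\sqrt s\,\norm{f}_{L^1}^{1-1/s}\norm{f}_{L^\infty}^{1/s}.
\end{equation}

Next we normalize $A$ and $B$ without changing $\phi$. Every $A(u)$ has its range inside that of $\E A$, so we may compress both maps to this range. A transformation $(A,B)\mapsto(PAP^\top,P^{-\top}BP^{-1})$ then makes $\E A=I$ and $\E B$ diagonal. If a diagonal entry of $\E B$ is zero, the corresponding row and column of every $B(v)$ vanish, and we delete that index. A final diagonal transformation gives
\[
\E A=\E B=\diag(\mu_i),\qquad\mu_i>0,\qquad\E\phi=\sum_i\mu_i^2.
\]
Averaging $\phi\le K$ over $v$ gives $\mu_iA_{ii}(u)\le K$. From $|A_{ij}|\le\sqrt{A_{ii}A_{jj}}$ we deduce
\[
\norm{A_{ij}}_{L^1}\le\sqrt{\mu_i\mu_j},\qquad\norm{A_{ij}}_{L^\infty}\le K/\sqrt{\mu_i\mu_j}.
\]
The same bounds hold for $B_{ij}$. By \eqref{eq:level},
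\[
\Lambda(\phi)=\sum_{i,j}\ip{\hat A_{ij}}{\hat B_{ij}}\le25s\,K^{2/s}\sum_{i,j}(\mu_i\mu_j)^{1-2/s}.
\]
The last sum has at most $k^2$ terms, and $\sum_{i,j}\mu_i\mu_j\le k\,\E\phi$. H\"older's inequality finishes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}.} Put $\gamma=1+\eps$ and $s=\lfloor1/(500k\eps)\rfloor$. The hypotheses give $s\ge2$ and $s/n\le\eps/500$. We will show that the slack of $G$ on suitable inputs has a small mean but a large value of $\Lambda$. By Lemma~\ref{lem:atom}, this requires many neurons.

\medskip\noindent\emph{Step 1: test inputs.} Define the positive semidefinite matrix
\[
a(u)=\frac1{n\sqrt s}\sum_{i=1}^su_iu_i^\top .
\]
Its diagonal entries are $\sqrt s/n$ and its off-diagonal entries are $\chi_{\alpha\beta}/n$. Therefore
\[
\norm{\E a}^2=s/n,\qquad\norm{\hat a}^2=\Var a=V,\quad\text{where }V=1-1/n.
\]
We also have $\norm a^2=1+(n^2s)^{-1}\sum_{i\ne j}(u_i^\top u_j)^2$, so $1\le\norm a\le\sqrt s$. Since $\E(u_i^\top u_j)^4\le3n^2$ for $i\neq j$, the variable $\norm a^2-1$ has $L^2$ norm at most $\sqrt3\,s/n$. Hence $\norm a-1$ has $L^2$ norm at most $s/n$.

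Let $e_\pm(u)=G(\pm a(u))-a(u)$. By \eqref{eq:lipsdp}, the network is $\gamma$-Lipschitz. Comparing with the unit inputs $\pm a/\norm a$, whose absolute value is $a/\norm a$, gives $\norm{e_\pm}\le\eps+(\gamma+1)(\norm a-1)$. Consequently $\norm{e_\pm}_{L^2}\le2\eps$.

\medskip\noindent\emph{Step 2: estimates on the slack.} Put
\[
M(u,v)=\gamma^2\norm{a(u)+a(v)}^2-\norm{G(a(u))-G(-a(v))}^2.
\]
Then $0\le M\le K$ with $K=5s$. We have $\E\norm{a(u)+a(v)}^2=2V+4s/n$ and $\E\norm{a(u)-a(v)}^2=2V$. The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:mean}
\E M\le\gamma^2(2V+4s/n)-\bigl(\sqrt{2V}-4\eps\bigr)^2\le20\eps.
\end{equation}
On the other hand, $\norm{\hat e_\pm}\le2\eps$ and $1-\eps\le V\le1$, so
\begin{equation}\label{eq:trace}
\Lambda(M)=2\gamma^2V+2\ip{\hat a+\hat e_+}{\hat a+\hat e_-}\ge4V-8\eps-8\eps^2\ge4-13\eps.
\end{equation}

\medskip\noindent\emph{Step 3: decomposition of the slack.} Evaluate \eqref{eq:lipsdp} at $x=a(u)$ and $x'=-a(v)$, and write $C_\pm(u)=C(\pm a(u))$. Every term on the right is nonnegative, and hence at most $K$. We claim that
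\begin{equation}\label{eq:mix}
M=\norm{C_+(u)-C_-(v)}^2+\sum_\omega c_\omega\phi_\omega,\qquad c_\omega\ge0,\qquad\sum_\omega c_\omega\le2r,
\end{equation}
where the sum is finite and each $\phi_\omega$ satisfies the hypotheses of Lemma~\ref{lem:atom}. Terms that vanish identically are discarded. By \eqref{eq:relu}, a ReLU neuron contributes at most two such functions, each with coefficient one.

Now consider a scalar neuron with activation $\sigma$ and multiplier $\lambda$. Let $z(u)$ and $z'(v)$ be its preactivations at the two inputs, and let $\zeta_0<\dots<\zeta_N$ list all their values. The numbers
\[
\delta_i=\sigma(\zeta_i)-\sigma(\zeta_{i-1}),\qquad\rho_i=\zeta_i-\zeta_{i-1}-\delta_i
\]
are nonnegative, and
\[
\lambda\,q_\sigma(z,z')\,\mathbf 1[z<z']=\sum_{i,j=1}^N\lambda\,\delta_i\rho_j\;\mathbf 1[z(u)<\zeta_{\min(i,j)}]\;\mathbf 1[z'(v)\ge\zeta_{\max(i,j)}].
\]
Choose $u^*$ minimizing $z$ and $v^*$ maximizing $z'$. Every product of indicators above that is not identically zero equals one at $(u^*,v^*)$. So the coefficients of these products sum to at most $M(u^*,v^*)\le K$. Take the $\phi_\omega$ to be $K$ times these products. They have order one, and their coefficients $c_\omega$ sum to at most one. The part with $z>z'$ is treated in the same way, and $q_\sigma$ vanishes when $z=z'$. This proves \eqref{eq:mix}.

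\medskip\noindent\emph{Step 4: conclusion.} By Bessel's inequality and the independence of $u$ and $v$,
\[
\Lambda\bigl(\norm{C_+(u)-C_-(v)}^2\bigr)=-2\ip{\hat C_+}{\hat C_-}\le\Var C_++\Var C_-\le\E\norm{C_+(u)-C_-(v)}^2\le\E M.
\]
We also have $\sum_\omega c_\omega\E\phi_\omega\le\E M$. Apply Lemma~\ref{lem:atom} to each $\phi_\omega$, then use H\"older's inequality with the weights $c_\omega$, and finally \eqref{eq:mean}. We obtain
\begin{align*}
\Lambda(M)&\le20\eps+25s\,(20k\eps)^{1-2/s}(2rk^2K)^{2/s}\\
&=20\eps+500sk\eps\Bigl(\frac{rks}{2\eps}\Bigr)^{2/s}\le20\eps+\Bigl(\frac{r}{1000\eps^2}\Bigr)^{2/s},
\end{align*}
where the last step uses $500sk\eps\le1$. By \eqref{eq:trace}, the final power is at least $4-33\eps\ge e$. Since $s\ge1/(500k\eps)-1$, it follows that
\[
r\ge1000\,\eps^2e^{s/2}\ge\eps^2\exp\Bigl(\frac1{1000\,k\eps}\Bigr).
\]
This is the claimed bound. \qed

\end{document}
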